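# Joint Learning and Pricing of Multiple Products without Concavity: Under Mixed Smoothness, the Optimal Exponent Does Not Depend on the Number of Products

Claude

*Autonomous unpublished manuscript*

We study network revenue management with an unknown, nonparametric demand function. Chen, Jasin and Duenyas (2019) assume that revenue is strongly concave and that demand has bounded partial derivatives of order up to $s$ in each price separately. We ask what the second assumption gives by itself. For a problem of size $k$, we show that the minimax expected revenue loss is $k^{(s+1)/(2s+1)+o(1)}$ for any fixed numbers of products and resources. This is the exponent of the single-product problem. We also show that the $o(1)$ does not stand for logarithmic factors: with three or more products, every control loses an additional factor $\exp(c\sqrt{\log k})$. The upper bound rests on a new interpolation theorem for sparse linear models, which removes the square-root-of-dimension amplification of approximation error that is unavoidable in general linear models.

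*Key words:* revenue management; learning; spline approximation; sparse grids; misspecified linear bandits

*MSC2000 subject classification:* Primary: 90B50; secondary: 41A15, 62K05

## 1. Introduction

A seller who prices many products without knowing demand has to learn a function of many variables while selling. Chen, Jasin and Duenyas [8] do this with tensor-product splines followed by self-adjusting prices. With $n$ products and smoothness index $s\ge4$, their loss is $\mathcal O(k^{(s+n)/(2s+n-2)}\log k)$, and the exponent tends to one as $n$ grows. Later work reaches $\sqrt k$, up to logarithms, by giving up global estimation and exploiting the strong concavity of revenue [19]. Concavity is fragile, however. Revenue can have several local maxima when customers come from several logit segments [14].

The smoothness assumption N2 of [8] contains more than is used there. It bounds every derivative $\partial_1^{a_1}\cdots\partial_n^{a_n}$ with $\max_i a_i\le s$, whereas the spline analysis uses only those with $\sum_i a_i\le s$. The stronger condition is known as *dominating mixed smoothness*. It is natural in pricing, because it holds whenever demand is a smooth function of product attractions and each attraction is an $s$ times continuously differentiable function of its own price. This raises a question: *what is the best achievable loss under N2 when concavity is dropped, and how does it depend on the number of products?*

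**Literature review.** Network pricing with nonparametric learning was introduced by Besbes and Zeevi [4]. Without concavity or capacity constraints, the optimal exponent for one product is $(s+1)/(2s+1)$ [23]. For $n$ variables and derivatives of total order $s$, it is $(s+n)/(2s+n)$ [17]. One can also place the class N2 in a tensor-product Sobolev Hilbert space. Its effective dimension is $k^{1/(2s)}$ up to logarithms, so kernel bandit bounds [7, 22] give the exponent $(2s+1)/(4s)$. These are the best bounds we know how to obtain from existing results.

**Table 1.** Exponents of $k$ available under N2.

| Method | Strong concavity | Capacities | Exponent |
|---|---|---|---|
| Splines and self-adjustment [8] | required | yes | $(s+n)/(2s+n-2)$ |
| Primal–dual optimization [19] | required | yes | $1/2$ |
| Local polynomials [17] | not required | no | $(s+n)/(2s+n)$ |
| Kernel bandits [7, 22] | not required | no | $(2s+1)/(4s)$ |
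| This paper (optimal) | not required | yes | $(s+1)/(2s+1)$ |

Sparse grids approximate functions of mixed smoothness at the one-dimensional rate, up to logarithms [6, 21]; see [24] for a recent sharpness result. They require observations at prescribed points. A seller can afford to sample heavily only at nearly optimal prices, and these may form an irregular set.

When a linear model of dimension $d$ is fitted on such a set, its approximation error can be amplified by a factor of about $\sqrt d$. For general features this cannot be avoided [9, 16]. Accepting the amplification leads again to the exponent $(2s+1)/(4s)$.

**Contributions and organization of the paper.**

1. We construct a control with loss $\mathcal O(k^{(s+1)/(2s+1)+\epsilon})$ for every $n$ and every $\epsilon>0$ (Theorem 1). It needs neither concave revenue, invertible demand, nor an interior optimum.
2. We show that this exponent is optimal, and that for $n\ge3$ the factor $k^\epsilon$ cannot be replaced by any power of $\log k$ (Theorem 2). The familiar rule that sparse grids cost only logarithms therefore fails for learning while selling.
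3. We prove that if each feature vector has boundedly many nonzero entries, the amplification can be reduced from $\sqrt d$ to $d^{o(1)}$ on every set of actions (Proposition 1 and Remark 1).

We formulate the problem in §2 and state the supporting results in §3. The control and the theorems are in §4, and the theorems are proved in §5. We conclude in §6. The supporting results are proved in the appendices.

## 2. Problem formulation

**2.1. Notation.** We write $\mathbf e$ for a vector of ones and $\preceq$ for the componentwise order. For a distribution $\nu$, let $\nu(f)=\int f\,d\nu$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For an integer $s\ge1$, let
$$\|f\|_{(s)}:=\max_{0\le a_1,\dots,a_n\le s}\ \sup_p\,|\partial_1^{a_1}\cdots\partial_n^{a_n}f(p)|,$$
where these derivatives are required to be continuous. The letter $K$ denotes a constant that may change from line to line.

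**2.2. The model.** There are $n$ products, $m$ resources and $k$ periods. The consumption matrix $A\in\mathbb R^{m\times n}$ is nonnegative. The initial capacity is $kC$, where $C_{\min}:=\min_iC_i>0$. Prices are normalized to $\mathcal P=[0,1]^n$.

In period $t$ the seller posts $p_t$ and observes $D_t$, which is either zero or a unit vector. Given the past, its mean is $\lambda(p_t)$. The revenue function is $r(p)=p\cdot\lambda(p)\in[0,1]$. We keep two assumptions of [8], with their labels.

**R2.** $\lambda_j(p)=0$ whenever $p_j=1$.

**N2.** $\|\lambda_j\|_{(s)}\le W$ for all $j$.

Let $\mathcal L(s,W)$ be the class of such demand functions. For suitable $W$, it contains any finite mixture of attraction models $f_j(p_j)/(1+\sum_if_i(p_i))$ with $f_j\ge0$ in $\mathsf C^s$ and $f_j(1)=0$.

**2.3. Admissible controls and the performance metric.** A control $\pi$ is admissible if it is non-anticipating, possibly randomized, and satisfies $\sum_tAD_t\preceq kC$. Its expected revenue loss is
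$$\rho^\pi(k;\lambda):=k\,r^D-\mathbb E\sum_{t=1}^kp_t\cdot D_t,\qquad r^D:=\max_\nu\{\nu(r):\nu(A\lambda)\preceq C\},$$
where $\nu$ ranges over distributions on $\mathcal P$. The loss is nonnegative because the average law of $p_t$ is feasible. Under the concavity assumptions of [8], Jensen's inequality shows that $kr^D$ is their benchmark. We let $k$ grow with $n,m,A,C,s,W$ fixed.

## 3. Supporting technical results

**3.1. Sparse-grid spline approximation.** Call a space $V$ of real functions on a set $X$ *$(M,q,d)$-tiled* if $V=V_1+\dots+V_M$, where each $V_i$ has the following form. There is a partition $\Pi_i$ of $X$ into at most $d$ cells, and $V_i$ is a direct sum of one space per cell. Each such space has dimension at most $q$ and consists of functions supported on its cell. The property is preserved when $V$ is restricted to a list of points, with repetitions allowed.

Fix integers $\ell\ge1$ and $b\ge2$. For $\mathbf j\in\mathbb Z_+^n$, divide $\mathcal P$ into a $b^{j_1}\times\dots\times b^{j_n}$ grid of equal boxes. Consider the functions that are, on each box, polynomials of degree less than $s$ in each variable. Let $V(b,\ell)$ be the sum of these spaces over all $\mathbf j$ with $|\mathbf j|:=\sum_ij_i<\ell+n$. It is $((\ell+n)^n,s^n,b^{\ell+n})$-tiled.

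**Lemma 1.** *There is a constant $K_1=K_1(n,s,\ell)$ such that every $f$ with $\|f\|_{(s)}\le W$ is within uniform distance $\eta:=K_1Wb^{-s\ell}$ of $V(b,\ell)$.*

*Proof:* See Appendix A. □

This is Smolyak's construction [21], except that we let the base $b$ grow and keep the number of levels fixed. The number of partitions then stays bounded.

**3.2. Stable interpolation.** The next result is the main technical contribution.

**Proposition 1.** *For all $M,q\ge1$ and $\delta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, and let $V$ be $(M,q,d)$-tiled on a set $X$ of $N=\lceil d^{1+\delta}\rceil$ points. Then there are a point $x\in X$ and coefficients $(c_y)_{y\ne x}$ such that*
$$g(x)=\sum_{y\ne x}c_yg(y)\quad\text{for all }g\in V,\qquad \sum_y|c_y|\le d^{\delta},\qquad\sum_yc_y^2\le1 .$$

*Proof:* See Appendix B. □

If $X$ is the edge set of a graph and $V$ consists of differences of vertex potentials, a short cycle provides the coefficients. This is the principle behind graph spanners [1], and [20] gives a related bound for electrical flows. For $M\ge3$ there may be no linear dependence of small support, so the coefficients must be spread over many points.

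**3.3. An experimental design with controlled bias.** Let $V$ be $(M,q,d)$-tiled on a finite set $\mathcal G$. For a distribution $\nu$ of full support, define
$$v(x;\nu):=\min\Big\{\sum_{y\in\mathcal G}\frac{c_y^2}{\nu(y)}:\ \sum_yc_yg(y)=g(x)\ \ \forall g\in V,\ \ \sum_y|c_y|\le d^\delta\Big\}.\tag{1}$$
The objective will bound the variance of an estimate at $x$, and the last constraint will bound its bias. For any $\nu$, let $\bar\nu$ be the mixture that gives weight $1-1/k$ to $\nu$ and weight $1/k$ to the uniform distribution on $\mathcal G$.

**Lemma 2.** *Let $d\ge d_0$ and $k\ge2$. For every nonempty compact convex set $\mathcal D$ of distributions on $\mathcal G$,*
$$\min_{\nu\in\mathcal D}\max_{\nu'\in\mathcal D}\ \sum_x\nu'(x)\,v(x;\bar\nu)\ \le\ \Gamma:=2+8\lceil d^{1+\delta}\rceil\log(k|\mathcal G|).\tag{2}$$

*Proof:* See Appendix C. □

Without the last constraint in (1), this would be a form of the Kiefer–Wolfowitz theorem [15].

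## 4. Main result

Our control, *Sparse-grid Elimination Control* (SEC), maintains a polytope of price mixtures that may still be optimal. Elimination over mixtures follows [3, 10], and robust importance-weighted estimation follows [7]. The new ingredient is the design (1)–(2).

---

**Sparse-grid Elimination Control (SEC)**

**Input parameters:** $s$, $W$, $\epsilon\in(0,1)$.

**Tuning parameters:** Let $\delta=\epsilon/3$, $\ell=\lceil3n/\epsilon\rceil$, $b=\lceil k^{1/((2s+1)\ell)}\rceil$ and $d=b^{\ell+n}$. Let $\mathcal G=\{0,1/k,\dots,1\}^n$ and $V=V(b,\ell)|_{\mathcal G}$. Set
$$G=\lceil8\log(nk^2|\mathcal G|)\rceil,\qquad e_l=\max\{n,\|A\|_\infty\}\Big[(1+d^\delta)\eta+2\sqrt{\Gamma/2^l}\Big].$$

Let $\mathcal D_0$ contain all distributions on $\mathcal G$. For $l=0,1,\dots$, until the season ends:

**Step 1 (Design).** Let $\nu_l$ attain the minimum in (2) for $\mathcal D_l$. For each $x\in\mathcal G$, let $c^x$ attain $v(x;\bar\nu_l)$.

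**Step 2 (Selling).** For $G$ groups of $2^l$ periods, draw prices independently from $\bar\nu_l$.

**Step 3 (Estimation).** Average $c^x_{p_t}D_{t,j}/\bar\nu_l(p_t)$ within each group. Let $\hat\lambda_j(x)$ be the median of the $G$ averages, and let $\hat r(x)=x\cdot\hat\lambda(x)$.

**Step 4 (Elimination).** Let $\mathcal D'=\{\nu\in\mathcal D_l:\nu(A\hat\lambda)\preceq C+e_l\mathbf e\}$ and
$$\mathcal D_{l+1}=\Big\{\nu\in\mathcal D':\ \nu(\hat r)\ge\max_{\nu'\in\mathcal D'}\nu'(\hat r)-2(1+C_{\min}^{-1})e_l\Big\}.$$
If $\mathcal D'$ is empty, set $\mathcal D_{l+1}=\mathcal D_l$.

**Stock-out rule.** Once some product can no longer be supplied, post $\mathbf e$ for the rest of the season.

---

Write $\alpha:=(s+1)/(2s+1)$.

**Theorem 1.** *For all $n,m,s\ge1$ and $\epsilon\in(0,1)$, there is a constant $K$ independent of $k\ge2$ such that*
$$\sup_{\lambda\in\mathcal L(s,W)}\rho^{SEC}(k;\lambda)\le Kk^{\alpha+\epsilon}.$$

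**Theorem 2.** *For all $n,m,s\ge1$ and $W>0$, there is $c>0$ such that, for all large $k$ and every admissible $\pi$,*
$$\sup_{\lambda\in\mathcal L(s,W)}\rho^\pi(k;\lambda)\ \ge\ \begin{cases}c\,k^{\alpha},& n\le 2,\\ c\,k^\alpha\exp\big(c\sqrt{\log k}\big),& n\ge3.\end{cases}$$

The exponent $\alpha$ is smaller than that of [8] for every $n$ and $s$, although fewer assumptions are made. The instances in Theorem 2 have slack capacity and smoothly invertible demand, so neither property would improve it.

**Remark 1 (On linear bandits with sparse features).** Suppose that each action has a feature vector in $\mathbb R^d$ with at most $M$ nonzero entries, of arbitrary magnitudes. Color the coordinates at random with $M$ colors. In any list of actions, an expected fraction of at least $M^{-M}$ have their nonzero entries in distinct colors. On those actions, the linear functions form an $(M,1,d+1)$-tiled space.

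Hence Proposition 1 and Lemma 2 hold for such features, up to constant factors. Suppose that bounded rewards have means within $\eta$ of a linear function. The proof in §5.1, without capacities, then gives regret
$$\mathcal O\Big(d^{\delta}\big(\eta k+\sqrt{dk}\,\log(k|\mathcal G|)\big)\Big)$$
on any finite action set $\mathcal G$, with a constant depending only on $M$ and $\delta$. For general features the first term is $\eta k\sqrt d$, up to logarithms [16].

**Remark 2 (On implementation).** Unlike the control in [8], SEC uses $s$. Without shape restrictions, adaptation to unknown smoothness is impossible in general for cumulative regret [18]. The optimizations in SEC are convex, but they have $(k+1)^n$ variables, and our constants grow very quickly with $n$ and $1/\epsilon$. Theorem 1 identifies the optimal exponent and makes no claim about performance at practical sizes.

## 5. Proofs of Theorems 1 and 2

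**5.1. Proof of Theorem 1.** We may assume that $k$ is large enough that $d\ge d_0$. We first analyze the run that ignores the stock-out rule.

*Part 1: Estimation.* Condition on the history before phase $l$. The variables averaged in Step 3 are independent, with mean $\sum_yc_y^x\lambda_j(y)$ and second moment at most $v(x;\bar\nu_l)$. By Lemma 1 and the constraints in (1), their mean is within $(1+d^\delta)\eta$ of $\lambda_j(x)$.

By Chebyshev's inequality, each group average is within $2\sqrt{v(x;\bar\nu_l)/2^l}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-G/8}$.

Let $\mathcal E$ be the event that no median fails in any completed phase. Then $\mathbb P(\mathcal E)\ge1-1/k$. On $\mathcal E$, Jensen's inequality and Lemma 2 give
$$|\nu(\hat r-r)|\le e_l,\qquad\|\nu(A\hat\lambda-A\lambda)\|_\infty\le e_l\qquad\text{for all }\nu\in\mathcal D_l.\tag{3}$$

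*Part 2: Elimination.* Let $r^{\mathcal G}$ and $\nu^*$ be the optimal value and an optimal solution of the deterministic problem restricted to $\mathcal G$. Mixing with the turn-off price $\mathbf e$ shows that, for $\nu$ on $\mathcal G$ and $u\ge0$,
$$\nu(A\lambda)\preceq C+u\mathbf e\quad\Longrightarrow\quad\nu(r)\le r^{\mathcal G}+u/C_{\min}.\tag{4}$$
Since $\lambda$ is Lipschitz, rounding an optimal distribution to $\mathcal G$ and applying (4) gives $r^D\le r^{\mathcal G}+\mathcal O(1/k)$.

Suppose that $\mathcal E$ holds and $\nu^*\in\mathcal D_l$. By (3), $\nu^*\in\mathcal D'$ and $\nu^*(\hat r)\ge r^{\mathcal G}-e_l$. Every $\nu\in\mathcal D'$ satisfies $\nu(A\lambda)\preceq C+2e_l\mathbf e$, so (3) and (4) give $\nu(\hat r)\le r^{\mathcal G}+(1+2/C_{\min})e_l$. Hence $\nu^*\in\mathcal D_{l+1}$.

By induction $\nu^*$ is never eliminated, and every $\nu\in\mathcal D_{l+1}$ satisfies
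$$\nu(r)\ge r^{\mathcal G}-(4+2/C_{\min})e_l,\qquad\nu(A\lambda)\preceq C+2e_l\mathbf e.\tag{5}$$

*Part 3: Counting the loss.* Let $k_l\le G2^l$ be the number of periods in phase $l$. Then
$$E:=G+\sqrt{k\log k}+\sum_{l\ge1}k_le_{l-1}=\mathcal O\big(kd^\delta\eta+\sqrt{\Gamma Gk}\big).$$
Replacing $\nu_l$ by $\bar\nu_l$ changes revenue and consumption by $\mathcal O(1/k)$ per period. By (5), the expected revenue of the run is at least $kr^D-\mathcal O(E)$.

By (5) and Azuma's inequality, with probability $1-\mathcal O(1/k)$ the consumption through period $t$ is at most $tC+\mathcal O(E)\mathbf e$ for all $t$. On that event the stock-out rule affects only the last $\mathcal O(E)$ periods, each worth at most one. Thus $\rho^{SEC}=\mathcal O(E)$.

Finally, $k\eta=\mathcal O(k^\alpha)$, $d^\delta=\mathcal O(k^{\epsilon/3})$ and $\sqrt{dk}=\mathcal O(k^{\alpha+\epsilon/18})$. Therefore $E=\mathcal O(k^{\alpha+\epsilon})$. □

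**5.2. Proof of Theorem 2.**

*Part 1: A testing bound.* Fix a smooth $g$ on $[0,1]$ with $g'<0$, $g(1)=0$ and $pg(p)\le1$, with equality on $[1/4,1/2]$. For a smooth $h$ that vanishes unless $p_1\in[1/4,1/2]$, set
$$\lambda^h_j(p)=a\,g(p_j)+\mathbf 1\{j=1\}\,h(p)/p_1.$$
Choose $a>0$ and then $a'>0$ small enough that, whenever $\|h\|_{(s)}\le a'$:

- $\lambda^h\in\mathcal L(s,W)$ and $A\lambda^h\preceq C/2$;
- $\sum_j\lambda_j^h\le1/2$, and $\lambda^h_1\ge a$ when $p_1\in[1/4,1/2]$;
- the Jacobian of $\lambda^h$ is triangular with negative diagonal.

The revenue is at most $na+h$, with equality on $[1/4,1/2]^n$. The one-period Kullback–Leibler divergence between $\lambda^h$ and $\lambda^{h'}$ at $p$ is at most $K(h(p)-h'(p))^2$.

Consider a base function $h_0$ whose maximum $\bar h$ is attained in $[1/4,1/2]^n$. Consider also perturbations $h_1,\dots,h_N$ with $N\ge4$, disjoint sets $R_1,\dots,R_N$, and a number $\vartheta>0$. Assume that all these functions have norm at most $a'/2$, and that:

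(i) $h_0+h_i\ge\bar h+\vartheta$ somewhere in $[1/4,1/2]^n$;

(ii) $h_0+h_i\le\bar h$ outside $R_i$;

(iii) $\sum_{i\ge1}h_i^2\le\vartheta^2+\vartheta(\bar h-h_0)$.

**Claim 1.** *There is a constant $c_0>0$ such that, if $k\vartheta^2\le c_0N$, every control loses at least $k\vartheta/2$ under $h_0$ or under some $h_0+h_i$.*

*Proof:* Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_N$ be the corresponding laws of the history. The loss under $h_0$ is at least $\mathbb E_0\sum_t(\bar h-h_0(p_t))$, so we may assume that this is at most $k\vartheta$. By (iii) and the chain rule, $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2Kk\vartheta^2$.

For small $c_0$, Pinsker's inequality bounds the average total variation distance by $1/4$. Hence, for some $i$, the expected fraction of periods spent in $R_i$ under $\mathbb P_i$ is at most $1/N+1/4\le1/2$. By (i) and (ii), every other period loses at least $\vartheta$. □

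Put $u_j=4p_j-1$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[0.005,0.995]$. Take $h_0=0$ and $h_i=\vartheta\varphi(Nu_1-i+1)$, and let $R_i$ be the support of $h_i$. With $N=\lceil k^{1/(2s+1)}\rceil$ and $\vartheta=c_1N^{-s}$ for a small constant $c_1$, Claim 1 gives the bound $ck^\alpha$ for every $n$.

*Part 2: Many points that can be perturbed separately.* For a rectangle $R$, let $\varphi_R$ be the product of two copies of $\varphi$ rescaled to its sides. If $R$ ranges over a grid of $N'$ equal rectangles in $[0,1]^2$, then
$$\Big\|\sum_R\theta_R\varphi_R\Big\|_{(s)}\le K(N')^s\max_R|\theta_R|.\tag{6}$$

Let $\beta$ be a large perfect square. Set $j=\lfloor c_2\sqrt{\log\beta}\rfloor$ and $\omega=2^j$, where $c_2$ is small enough that $(3\omega)^{2sj+2}\le\beta^{1/4}$. Let $\Pi_1,\dots,\Pi_4$ be the grids of shapes
$$\beta\times1,\qquad1\times\beta,\qquad\sqrt\beta\times\sqrt\beta,\qquad\beta\times10\omega.$$
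Draw $\omega\beta$ independent uniform points in $[0,1]^2$. Form the bipartite incidence graph between the points and the cells of $\Pi_1,\Pi_2,\Pi_3$.

To count cycles through $\tau\ge2$ points, expose the points in order. Each intermediate point must share a specified type of cell with its predecessor, which has probability $1/\beta$. The last point must lie in two given cells of different types, which has probability at most $\beta^{-3/2}$. The expected number of such cycles is therefore at most $(3\omega)^\tau\beta^{1/2}$.

Now delete:

- one point from each cycle through at most $2sj+2$ points;
- one point from each pair sharing a cell of $\Pi_4$;
- every point that is outside the central 98% of a side of one of its four cells.

For large $\beta$, the expected fractions deleted are at most $0.05$, $0.05$ and $0.16$. Fix an outcome that leaves a set $X$ with $\omega\beta/2\le|X|\le\omega\beta$.

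Let $S_y$ be the square of side $1/(100\beta)$ centered at $y\in X$. These squares are disjoint. On $S_y$, the bumps of the four cells containing $y$ equal one, and all other cell bumps vanish.

Fix $x\in X$, and root the incidence graph at the cell of $\Pi_1$ containing $x$. The ball of radius $2sj+2$ is a tree. For $0\le i\le sj$, put $\theta_R=(-1/2)^i$ on every cell at distance $2i$ whose path from the root avoids $x$. Put $\theta_R=0$ on the other cells of the three grids. (Related vectors supported on trees appear in [13].)

Each point within distance $2sj+1$ of the root has one parent cell and two child cells. Hence the three coefficients at $x$ sum to one, while at every other point their sum is $0$ or $\pm2^{-sj}=\pm\omega^{-s}$. Cancel these remainders by coefficients on $\Pi_4$, whose cells separate $X$. By (6), the resulting function $F_x=\sum_R\theta_R\varphi_R$ satisfies
$$\|F_x\|_{(s)}\le K\beta^s,\qquad|F_x|\le4,\qquad F_x=\mathbf 1\{x=y\}\ \text{ on }S_y.\tag{7}$$

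*Part 3: Making the other prices expensive.* Let $n\ge3$, and let $Z\ge\beta^4$ be an integer. Set $\bar h=c_1\beta^{-2s}$ and $\vartheta=c_1(\beta Z)^{-s}$. Define
$$h_0=\bar h\sum_{y\in X}\varphi_{S_y}(u_1,u_2),\qquad h_{x,z}=\vartheta\,F_x(u_1,u_2)\,\varphi(Zu_3-z+1)$$
for $x\in X$ and $1\le z\le Z$. Let $R_{x,z}$ be the set where $(u_1,u_2)\in S_x$ and $z-1<Zu_3<z$.

For small $c_1$ the norm conditions hold, and (i) is clear. Over the squares $S_y$, conditions (ii) and (iii) follow from (7). Elsewhere $h_0=0$, and they follow from $16|X|\vartheta\le\bar h$, which holds for large $\beta$ because $Z\ge\beta^4$.

Take $\beta$ to be the largest square not exceeding $k^{1/(6(2s+1))}$, and take $Z=\lceil(k/\omega)^{1/(2s+1)}/\beta\rceil$. Then $Z\ge\beta^4$. Moreover, $k\vartheta^2\le c_1^2\omega\beta Z\le c_0|X|Z$ for small $c_1$. Claim 1 gives a loss of at least
$$k\vartheta/2\ \ge\ c\,k^\alpha\omega^{s/(2s+1)}.$$
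Since $\log\omega$ is of order $\sqrt{\log k}$, the theorem follows. □

## 6. Closing remarks

Under the smoothness assumption of [8], and with no concavity, the optimal loss exponent for a network equals that for a single product. Additional products still have a cost: from three products on, it exceeds every power of $\log k$ but is smaller than every power of $k$. We have not determined this factor exactly, nor whether it is polylogarithmic for two products. A sharp quantitative form of Proposition 1 would narrow the gap and might lead to a more practical control.

## Appendix A: Proof of Lemma 1

In one variable, let $L_jf$ interpolate $f$ on each of $b^j$ equal intervals by a polynomial of degree less than $s$, using $s$ equally spaced interior nodes. Then $\|L_jf\|_\infty\le K\|f\|_\infty$ and $\|f-L_jf\|_\infty\le b^{-sj}\|f^{(s)}\|_\infty$.

Put $\Delta_0=L_0$ and $\Delta_j=L_j-L_{j-1}$. These operators use finitely many point values, so they commute with differentiation in the other variables. Applying the one-variable bounds successively gives
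$$\|\Delta_{j_1}\otimes\dots\otimes\Delta_{j_n}f\|_\infty\le KW\,b^{-s\sum_i(j_i-1)_+}\le KW\,b^{-s(|\mathbf j|-n)}.$$
The series over $\mathbf j$ converges absolutely. Its sum is $f$, because $L_j^{\otimes n}f\to f$. The terms with $|\mathbf j|<\ell+n$ lie in $V(b,\ell)$. The remaining terms contribute at most
$$KW\sum_{u\ge\ell+n}(u+1)^nb^{-s(u-n)}\le K_1Wb^{-s\ell}.\qquad\square$$

## Appendix B: Proof of Proposition 1

The coefficients will come from a row of a weighted least-squares projection. Step 1 finds a large subset on which the partitions mix rapidly. Steps 2 and 3 control how the subspaces interact on that subset. Step 4 bounds the row sums of the projection.

Step 1 is related to the decomposition of graphs into pieces with few large eigenvalues [2]. Step 2 uses a Hoeffding-type decomposition for noncommuting projections, in the spirit of [11]. Step 3 serves a purpose similar to Forster's rescaling [12]. No result from these papers is needed.

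Throughout, $I,J,J'$ denote nonempty subsets of $\{1,\dots,M\}$. Choose an integer $h$ such that $(1+\delta)(1-2^M/h)>1$, and put $\kappa=1+1/h$. Then choose a positive even integer $t$ such that
$$(4t)^{M^2+M}\kappa^{-t/2}\le\delta/4.\tag{B1}$$
Constants $K$ depend only on $M,q,\delta$. Set
$$L=1+\log_2N,\qquad K_0=8\cdot4^M,\qquad H=(K_0L^3)^t\,N^{\kappa^{-t/2}}.$$

### Step 1: A subset on which the partitions mix

**Lemma B1.** *There are a set $Y\subseteq X$ with $|Y|\ge\frac12N^{1-2^M/h}$ and partitions $\Pi_I$ of $Y$ such that:*

*(a) $\Pi_{\{i\}}$ is the restriction of $\Pi_i$, and $\Pi_J$ refines $\Pi_I$ whenever $J\subseteq I$.*

*(b) If $E_J$ denotes averaging over the blocks of $\Pi_J$, then $\operatorname{tr}\big((E_JE_{J'})^t|_B\big)\le H$ for all $J,J'$ and every block $B$ of $\Pi_{J\cup J'}$.*

*Proof:* Call two points $I$-adjacent if they share a cell of $\Pi_i$ for some $i\in I$. For nonempty $Z\subseteq X$, let $b_I(Z)$ be the largest size of a connected component of $Z$ under this relation.

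Choose $X_1\subseteq X$ to maximize $|Z|^h/\prod_Ib_I(Z)$, and write $b_I=b_I(X_1)$. Comparison with $Z=X$ gives $|X_1|\ge N^{1-2^M/h}$. Each $b_I(\cdot)$ is monotone, so maximality also gives
$$|Z|\le|X_1|\,\big(b_I(Z)/b_I\big)^{1/h}\qquad\text{for all }I\text{ and all nonempty }Z\subseteq X_1.\tag{B2}$$
Let $\Pi_I$ be the partition of $X_1$ into $I$-components. Its restrictions to any subset satisfy (a).

Start with $Y=X_1$. Let $S$ be a union of blocks of $\Pi_J|_Y$, let $S'$ be a union of blocks of $\Pi_{J'}|_Y$, and put $z=\max\{|S|,|S'|\}$. Call the pair *bad* if
$$|S\cap S'|>K_0L\,z\,(z/b_{J\cup J'})^{1/h}.$$
While a bad pair exists, record $S\cap S'$ and delete $S\cup S'$ from $Y$.

Group the deletions by $J$, $J'$ and the integer $j$ with $2^j\le z<2^{j+1}$. Fix a nonempty group, and let $I=J\cup J'$. Let $Z$ be the union of its recorded sets, and let $N'$ be the number of points it deletes. A recorded point is not $I$-adjacent to any point that survives its deletion step. Hence $b_I(Z)\le2^{j+1}$, and (B2) yields
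$$K_0L\,(N'/2)\,(2^j/b_I)^{1/h}\le|Z|\le|X_1|\,(2^{j+1}/b_I)^{1/h}.$$
Thus $N'\le4|X_1|/(K_0L)$. There are at most $4^ML$ groups, so at least half of $X_1$ survives.

For the final $Y$, fix a block $B$ of $\Pi_{J\cup J'}$, and let $\mu$ be the uniform distribution on $B$. There are no bad pairs, and $|B|\le b_{J\cup J'}$. So, for $S,S'\subseteq B$ as above, $\mu(S\cap S')$ is bounded by both
$$K_0L\max\{\mu(S),\mu(S')\}^{\kappa}\qquad\text{and}\qquad\min\{\mu(S),\mu(S')\}.$$
Take the geometric mean with weights $h/(2h+1)$ and $(h+1)/(2h+1)$. This gives
$$\mu(S\cap S')\le K_0L\,\big(\mu(S)\mu(S')\big)^{1/u},\qquad u:=\frac{2h+1}{h+1}<2.$$

For $f\ge0$ on $B$, Markov's inequality and $\max f\le N\|f\|_{L^u(\mu)}$ imply
$$\int_0^\infty\mu(f>y)^{1/u}\,dy\le L\|f\|_{L^u(\mu)}.$$
Decomposing $E_J|f|$ and $E_{J'}|f'|$ into level sets therefore gives
$$|\langle E_Jf,E_{J'}f'\rangle_\mu|\le K_0L^3\|f\|_{L^u}\|f'\|_{L^u}.$$

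The conjugate exponent of $u$ is $\kappa u$. Hence $U:=E_JE_{J'}|_B$ has norm at most $K_0L^3$ from $L^u$ to $L^{\kappa u}$. It is also a contraction on $L^\infty$. By the Riesz–Thorin theorem, it has norm at most $K_0L^3$ from $L^{u'}$ to $L^{\kappa u'}$ for every $u'\ge u$.

Iterate this bound $t/2$ times starting from $L^2$, and then use $\|f\|_\infty\le N^{1/u'}\|f\|_{L^{u'}}$. On a probability space, the Hilbert–Schmidt norm is at most the norm from $L^2$ to $L^\infty$. Thus
$$\operatorname{tr}U^t\le\|U^{t/2}\|_{HS}^2\le\|U^{t/2}\|^2_{L^2\to L^\infty}\le H.\qquad\square$$

### Step 2: Interactions between the subspaces

From now on we work in $\mathbb R^Y$ with the standard inner product. For weights $w\in[0,1]^Y$, let $V_I^w=\{wg:g\in\sum_{i\in I}V_i|_Y\}$. Let $P_I$ be the orthogonal projection onto $V_I^w$, and define
$$T_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J,\qquad\text{so that}\qquad P_I=\sum_{J\subseteq I}T_J.$$
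The matrix $T_I$ is symmetric, has spectral norm at most $2^M$, and has range in $V_I^w$. It is block diagonal with respect to $\Pi_I$.

Put $a_1=2$ and $a_l=4ta_{l-1}$. With $B_I(x)$ the block of $\Pi_I$ containing $x$, define
$$\sigma_l(x;w)=\sum_{|I|=l}|B_I(x)|\,(T_I^{a_l})_{xx}\ \ge0.$$
This vanishes when $w_x=0$.

**Lemma B2.** *There are numbers $1\le\Theta_1\le\dots\le\Theta_M\le KH^{(2t)^M}$, independent of $w$, with the following property. If $\sigma_j(x;w)\le2\Theta_j$ for all $x$ and all $j<l$, then the average of $\sigma_l(\cdot\,;w)$ over $Y$ is at most $\Theta_l/(4M)$.*

*Proof:* Each $P_{\{i\}}$ has trace at most $q$ on each cell. So the average of $\sigma_1$ is at most $Mq$, and we take $\Theta_1=4M^2q$.

Let $l\ge2$. Fix $I$ with $|I|=l$, and restrict all operators to one block of $\Pi_I$. Write $\Theta=\Theta_{l-1}$ and $a=a_{l-1}$. Let $\|\cdot\|_*$ denote the Schatten $a_l$-norm, that is, the $\ell_{a_l}$-norm of the singular values.

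*Products of two interactions.* Let $J,J'\subsetneq I$ with $J\cup J'=I$. Let $Q_0$ be the spectral projection of $T_J$ for eigenvalues of modulus above $1/2$. For $i\ge1$, let $Q_i$ correspond to moduli in $(2^{-i-1},2^{-i}]$. Define $Q'_j$ from $T_{J'}$ in the same way.

The hypothesis gives $(Q_i)_{xx}\le2\Theta\,2^{(i+1)a}/|B_J(x)|$. Since $Q_i$ is positive semidefinite and block diagonal with respect to $\Pi_J$,
$$|(Q_i)_{xy}|\le2\Theta\,2^{(i+1)a}(E_J)_{xy}.$$
The singular values of $Q_iQ'_j$ are at most one, and $a_l\ge2t$. Expanding the trace entrywise and using Lemma B1(b), we get
$$\|Q_iQ_j'\|_*^{a_l}\le\operatorname{tr}(Q_iQ_j')^t\le\big(4\Theta^2\,2^{(i+j+2)a}\big)^tH.$$
Since $a_l=4ta$, this gives $\|Q_iQ'_j\|_*\le K2^{(i+j)/4}(\Theta^{2t}H)^{1/a_l}$.

Now $T_JT_{J'}=\sum_{i,j}(T_JQ_i)(Q_iQ_j')(Q_j'T_{J'})$. The outer factors have spectral norms at most $2^{M-i}$ and $2^{M-j}$. Summing over $i$ and $j$ yields
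$$\|T_JT_{J'}\|_*\le K(\Theta^{2t}H)^{1/a_l}.\tag{B3}$$

*An identity.* Let $f\in V^w_{J'}$ with $J'\subsetneq I$. For every $I'$ with $J'\subseteq I'\subseteq I$, we have $\sum_{J:\,J\cup J'\subseteq I'}T_Jf=P_{I'}f=f$. Möbius inversion in $I'$ gives $\sum_{J:\,J\cup J'=I}T_Jf=0$, that is,
$$T_If=-\sum_{J\subsetneq I:\ J\cup J'=I}T_Jf.\tag{B4}$$

*The eigenvalues of $T_I$.* Let $\Sigma$ be the summation map from the external orthogonal sum $\bigoplus_{J\subsetneq I}V_J^w$ onto $V_I^w$. Define an operator $\mathbf T$ on this sum whose block from $V_{J_0}^w$ to $V_J^w$ is
$$-\sum_{J'\subseteq J_0:\ J\cup J'=I}T_JT_{J'}.$$
For $f\in V^w_{J_0}$, expand $f=\sum_{J'\subseteq J_0}T_{J'}f$ and apply (B4) to each term. This shows that $T_I\Sigma=\Sigma\mathbf T$.

Thus $T_I$ on $V_I^w$ is a quotient of $\mathbf T$. Its eigenvalues, with multiplicity, are among those of $\mathbf T$. Weyl's majorant theorem [5, Theorem II.3.6] states that the $\ell_p$-norm of the eigenvalues of a matrix is at most that of its singular values. Together with (B3), it gives
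$$\operatorname{tr}T_I^{a_l}\le\|\mathbf T\|_*^{a_l}\le K\Theta^{2t}H$$
on every block of $\Pi_I$.

Hence the average of $\sigma_l$ is at most $K\Theta^{2t}H$, with $K\ge1$. Take $\Theta_l=4MK\Theta_{l-1}^{2t}H$. The bound on $\Theta_M$ follows by induction. □

### Step 3: Choosing the weights

Lemma B2 assumes pointwise bounds and returns only an average bound. We close this gap by reducing the weights of the exceptional points.

**Lemma B3.** *There is $w\in[0,1]^Y$, equal to one on at least $3|Y|/4$ points, such that $\sigma_l(x;w)\le2\Theta_l$ for all $x$ and $l$.*

*Proof:* We first record a continuity property. Suppose that $w^{(i)}\to w$ and that all $w^{(i)}$ have the same support $Y_0$. Then
$$\sigma_l(x;w^{(i)})\to\sigma_l(x;w)\qquad\text{whenever }w_x>0.\tag{B5}$$

To see this, pass to a subsequence along which all the subspaces below converge. Fix $J$, and let $V^0$ consist of the functions in $\sum_{j\in J}V_j|_{Y_0}$ that vanish on the support of $w$. The limit of $V_J^{w^{(i)}}$ contains both $V_J^w$ and the limit of $w^{(i)}V^0$. These two spaces have disjoint supports, and their dimensions add up to that of the limit.

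So each limiting projection is block diagonal with respect to the support of $w$ and its complement, and its first block is the projection onto $V_J^w$. This proves (B5). In particular, $\sigma_l$ is continuous on strictly positive weights.

Let $\psi(y)=\min\{1,(2-y)_+\}$. We prove the following statement by induction on $j=0,\dots,M$. For all $\varepsilon_{j+1},\dots,\varepsilon_M\in(0,1)$, there are $u^1,\dots,u^M\in[0,1]^Y$ whose pointwise product $w$ satisfies:

(a) for $l\le j$, we have $\sigma_l(\cdot\,;w)\le2\Theta_l$, and $u^l=1$ outside a set of at most $|Y|/(4M)$ points;

(b) for $l>j$, we have $u^l_x=\max\{\varepsilon_l,\ \psi(\sigma_l(x;w)/\Theta_l)\}$ for all $x$.

For $j=0$, this is Brouwer's fixed point theorem on $\prod_l[\varepsilon_l,1]^Y$.

Suppose that the statement holds for $j-1$. Fix $\varepsilon_{j+1},\dots,\varepsilon_M$, and take solutions with $\varepsilon_j\to0$. For each solution, Lemma B2 and Markov's inequality show that $u^j=1$ outside at most $|Y|/(4M)$ points. Pass to a subsequence along which all $u^l$ converge, while the support of $w$ and the exceptional sets stay constant. Consider the limit.

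If $w_x>0$, then (B5) preserves the inequalities in (a) for $l<j$ and the equations in (b) for $l>j$. Moreover, $u^j_x>0$ forces $\sigma_j(x;w)\le2\Theta_j$.

If $w_x=0$, then every $\sigma_l(x;w)$ vanishes. Some factor $u_x^l$ with $l\le j$ is zero, because the other factors are at least $\varepsilon_l$. We can therefore reset $u_x^l=1$ for $l>j$ without changing $w$, and this restores (b).

The induction is complete, and the case $j=M$ gives the lemma. □

### Step 4: The coefficients

Fix the weights from Lemma B3. Let $\gamma_0=1$ and $\gamma_l=1+\max_{|I|\le l}\|P_I\|_\infty$. For $|I|=l$, the matrix
$$F:=\mathrm{Id}-P_I+T_I=\mathrm{Id}+\sum_{J\subsetneq I}(-1)^{|I\setminus J|}P_J$$
satisfies $\|F\|_\infty\le2^M\gamma_{l-1}$. Since $T_I=P_IT_IP_I$, we have
$$F^{a_l}=\mathrm{Id}-P_I+T_I^{a_l}.$$

The last term is positive semidefinite and block diagonal, with diagonal entries at most $2\Theta_l/|B_I(x)|$. Its absolute row sums are therefore at most $2\Theta_l$. It follows that
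$$\gamma_l\le2+2\Theta_M+(2^M\gamma_{l-1})^{a_l}.$$
Using $a_1\cdots a_M\le(4t)^{M^2}$ and (B1), we obtain, for large $d$,
$$\gamma_M\le K\Theta_M^{a_1\cdots a_M}\le KH^{(4t)^{M^2+M}}\le KL^KN^{\delta/4}\le d^\delta/2.$$

Let $P=P_{\{1,\dots,M\}}$. Its trace is at most $Mqd$, so at most $2Mqd$ points have $P_{xx}>1/2$. By the choice of $h$, we have $|Y|/d\to\infty$. Hence, for large $d$, some $x$ has $w_x=1$ and $P_{xx}\le1/2$.

Set $c_y=P_{xy}w_y/(1-P_{xx})$ for $y\in Y\setminus\{x\}$, and set $c_y=0$ outside $Y$. The identity $P(wg)=wg$ gives $g(x)=\sum_{y\ne x}c_yg(y)$ for all $g\in V$. Finally,
$$\sum_y|c_y|\le2\gamma_M\le d^\delta,\qquad\sum_yc_y^2\le\frac{P_{xx}-P_{xx}^2}{(1-P_{xx})^2}\le1.\qquad\square$$

## Appendix C: Proof of Lemma 2

Let $\nu$ have full support, and put $N=\lceil d^{1+\delta}\rceil$. Draw $x_0,\dots,x_z$ independently from $\nu$, where $z\ge1$. Call an index $i$ *spanned* if there are coefficients $(a_j)_{j\ne i}$ with $\sum_j|a_j|\le d^\delta$ and $\sum_ja_j^2\le1$ such that $g(x_i)=\sum_{j\ne i}a_jg(x_j)$ for all $g\in V$.

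By Proposition 1, any $N$ indices include a spanned one. By symmetry, the event $\mathcal S$ that index $0$ is spanned fails with probability at most $N/(z+1)$. Hence $\mathbb P(\mathcal S\mid x_0=x)\ge1/2$ for all $x$ outside a set of $\nu$-measure at most $2N/(z+1)$.

For such $x$, fix a choice of coefficients for each outcome in $\mathcal S$, and put
$$c_y=\mathbb E\Big[\sum_{j=1}^za_j\mathbf 1\{x_j=y\}\ \Big|\ x_0=x,\ \mathcal S\Big].$$
This vector is feasible in (1). For any function $f$, the Cauchy–Schwarz inequality gives
$$\sum_yc_yf(y)\le\Big(\mathbb E\Big[\sum_{j=1}^zf(x_j)^2\ \Big|\ x_0=x,\ \mathcal S\Big]\Big)^{1/2}\le\sqrt{2z\,\nu(f^2)}.$$
Taking $f(y)=c_y/\nu(y)$ yields $v(x;\nu)\le2z$.

With $z=\lfloor u/2\rfloor$, we conclude that $\nu\{x:v(x;\nu)>u\}\le4N/u$ for $u\ge2$. The same bound is trivial for $0<u<2$. The unit vector at $x$ is feasible in (1), so $v(x;\nu)\le1/\nu(x)$. Integrating the tail bound gives
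$$\sum_x\nu(x)v(x;\nu)\le1+4N\log\big(1/\min_x\nu(x)\big).\tag{C1}$$

The objective in (1) is jointly convex and continuous in $(c,\nu)$, and the feasible set is convex, compact and independent of $\nu$. Hence $\Phi(\nu,\nu'):=\sum_x\nu'(x)v(x;\bar\nu)$ is continuous, convex in $\nu$ and linear in $\nu'$. By the minimax theorem,
$$\min_{\nu\in\mathcal D}\max_{\nu'\in\mathcal D}\Phi(\nu,\nu')=\max_{\nu'\in\mathcal D}\min_{\nu\in\mathcal D}\Phi(\nu,\nu')\le\max_{\nu\in\mathcal D}\Phi(\nu,\nu).$$
Since $\nu\le2\bar\nu$ and $\bar\nu\ge1/(k|\mathcal G|)$, applying (C1) to $\bar\nu$ bounds the right side by $\Gamma$. □
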